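# LIMIT LAWS AND SUBSAMPLING FOR ANALYTIC M-ESTIMATORS ON COMPACT SETS

Claude

*Autonomous unpublished manuscript*

**Abstract**

The validity of subsampling rests on the existence of a limit law, which in nonregular problems has had to be checked case by case. We show that it is automatic for M-estimators from i.i.d. data whose loss is holomorphic, with a square integrable envelope, near a compact subanalytic parameter set. Take any continuous subanalytic functional that is constant on the population minimizers. Then either its estimate is exactly right with probability tending to one, or it has a nondegenerate limit law at a rate $n^\gamma$ with $\gamma$ rational. The model may be misspecified, the parameter unidentified, and the Hessian singular. The same conclusion holds for likelihood ratio statistics. We also construct a subsampling interval that uses no rate and is asymptotically valid at each fixed distribution satisfying these conditions. The results extend to stationary time series under moment, mixing and long-run variance conditions.

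**Keywords:** Confidence intervals; Likelihood ratio tests; Nonregular estimation; Singular models; Subanalytic geometry; Subsampling.

## 1 Introduction

The theory of subsampling in Politis and Romano (1994) and Politis, Romano and Wolf (1999) has one main hypothesis: for some sequence $\tau_n$, the root $\tau_n(\hat\theta_n-\theta(P))$ has a nondegenerate limit law. Remark 5.3 of the latter paper singles out its verification as the chief difficulty in applications. The difficulty is greatest in the nonregular problems for which the method was designed. Bertail, Politis and Romano (1999) showed how to estimate $\tau_n$, but they still assume that a rate of a given form and a limit law exist. Recent refinements, such as the coverage bounds of Paul and Kuchibhotla (2026), do not address existence either.

For M-estimators, existence has been proved for one kind of degeneracy at a time. Chernoff (1954), Geyer (1994) and Andrews (1999) treat constraints when the Hessian is nonsingular. Drton (2009) observed that the tangent cones needed in that theory always exist for semialgebraic hypotheses. Rotnitzky, Cox, Bottai and Robins (2000) treat an information matrix whose rank falls short by one. Radchenko (2008) allows several rates, given a suitable expansion of the criterion. Liu and Shao (2003) treat likelihood ratios in unidentified models that contain the truth.

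The closest work is that of Watanabe (2009, 2018). He considers analytic losses on compact sets, as we do, and obtains limit laws for the training and generalization errors by resolution of singularities. He assumes that the model contains the truth or, more generally, that the variance of the excess loss is at most a multiple of its mean. This condition fixes the scale of those errors at $1/n$.

Here we prove that no structural condition of these kinds is needed. Suppose the loss is holomorphic, with a square integrable envelope, near a compact subanalytic set. Then the estimate of every identified, continuous subanalytic functional has a nondegenerate limit law at a rational power of $n$, unless it is exactly right with probability tending to one. The limit has no atoms away from zero, which supplies the continuity condition of subsampling at every nonzero quantile. We know of no earlier existence theorem in this generality.

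The proof does not compute the limit. The sampling noise in the criterion is infinite dimensional, but a Noetherian argument shows that it is a Lipschitz function of finitely many features of the parameter. We then show that a small Lipschitz perturbation moves the minimizer exactly as some small linear perturbation does, uniformly as the noise level vanishes. What remains is a finite dimensional problem, to which Puiseux's theorem applies. The use of generic linear perturbations, and of finitely many branches of critical points, comes from semialgebraic optimization; see Drusvyatskiy, Ioffe and Lewis (2016). The additional ingredients are the reduction from infinite dimensions and the uniformity in the noise level.

Section 2 proves the limit theorem for estimators, and Section 3 does so for likelihood ratio statistics. Section 4 constructs intervals and tests that need no rate. Section 5 treats time series, Section 6 gives examples, and Section 7 concludes.

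## 2 The Limit Theorem in the i.i.d. Case

Let $X_1,\dots,X_n$ be i.i.d. with law $P$ on an arbitrary sample space. For a loss $\ell(x,\beta)$, with $\beta$ in a nonempty set $B\subset\mathbb R^k$, put

$$M_n(\beta)=n^{-1}\sum_{i=1}^n\ell(X_i,\beta),\qquad M(\beta)=E_P\,\ell(X_1,\beta).$$

**Assumption 2.1** *The set $B$ is compact and subanalytic. There is a bounded open set $\Omega\subset\mathbb C^k$ containing $B$ such that $\ell(x,\beta)$ is measurable in $x$, holomorphic in $\beta\in\Omega$, and real for real $\beta$. Also, $E_P\sup_{\beta\in\Omega}|\ell(X_1,\beta)|^2<\infty$.*

**Assumption 2.2** *The function $\psi:B\to\mathbb R$ is continuous and has a subanalytic graph. It takes a single value $\theta(P)$ on the set of minimizers of $M$ over $B$.*

Compact sets described by finitely many analytic equations and inequalities are subanalytic, as are their analytic images. The function $\psi$ may be built from analytic functions, absolute values, maxima and positive rational powers.

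The estimator is $\hat\theta_n=\psi(\hat\beta_n)$, where $\hat\beta_n$ minimizes $M_n$ over $B$. Ties are broken by taking the largest value of $\psi$; see Remark 2.1. Different samples may produce errors of different orders, so we use a notion slightly finer than weak convergence.

**Definition 2.1** *Random variables $\Delta_n$ have a power limit $(C,\Gamma)$ if there are variables $\Delta_n'$, each with the law of $\Delta_n$ and defined on one probability space with $C$ and $\Gamma$, such that*

$$\Delta_n'=C\,n^{-\Gamma}(1+o(1))\quad\text{almost surely}.\tag{1}$$

*Here $\Gamma$ must take finitely many values, all positive and rational, and $C$ must have no atom except possibly at zero. On $\{C=0\}$, (1) means that $\Delta'_n=0$ eventually.*

**Theorem 2.1** *Suppose Assumptions 2.1 and 2.2 hold.*

*(i) The sequence $\hat\theta_n-\theta(P)$ has a power limit.*

*(ii) Either $Prob_P\{\hat\theta_n=\theta(P)\}\to1$, or there is a rational $\gamma>0$ such that $n^\gamma(\hat\theta_n-\theta(P))$ converges weakly to a nondegenerate law $J(P)$. This law has no atom except possibly at zero.*

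We first record the published facts that the proof uses. Call a set or map *definable* if it is globally subanalytic, that is, definable in the o-minimal structure $\mathbb R_{an}$. This class contains the semialgebraic sets, the compact subanalytic sets, and restrictions to the latter of functions analytic near them. It is closed under first order definitions. A *box at* $\xi_0\in\mathbb R^r$ is a set $W\times(0,\epsilon_0)$, where $W$ is an open ball centered at $\xi_0$. "Almost every $\xi_0$" refers to Lebesgue measure.

**(F1)** A definable family of nonempty sets has a definable selection. A definable set can be partitioned into finitely many definable $C^2$ submanifolds, called cells, on which finitely many given definable maps are $C^2$. A discrete definable set is finite.

**(F2)** Let $\Sigma\subset\mathbb R^r\times(0,1)\times\mathbb R^l$ be definable and of dimension at most $r+1$. (The dimension bound holds if the fibers over $\mathbb R^r\times(0,1)$ are finite.) There is a finite list of definable maps such that almost every $\xi_0$ has a box over which $\Sigma$ is a disjoint union of $C^1$ graphs of maps from the list. Each graph can be taken to lie inside, or be disjoint from, each of finitely many given definable sets.

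**(F3)** Let $\phi:\mathbb R^r\times(0,1)\to\mathbb R$ be definable. There is a finite set of rationals such that almost every $\xi_0$ has a box on which either $\phi\equiv0$ or

$$\phi(\xi,\epsilon)=\epsilon^q\,a(\xi,\epsilon^{1/m}).\tag{2}$$

Here $q$ lies in the finite set, $m$ is a positive integer, and $a$ is analytic and nonzero near $(\xi_0,0)$. In particular, $|\nabla_\xi\phi|\le\kappa|\phi|$ on a box, for some $\kappa<\infty$. Partially defined functions are extended by zero.

**(F4)** An increasing sequence of coherent subsheaves of $\mathcal O^N$, where $\mathcal O$ is the sheaf of holomorphic functions, is stationary on compact sets. If holomorphic maps converge uniformly near $z$ and their germs lie in a submodule of $\mathcal O_z^N$, then so does the germ of the limit.

Facts (F1) and (F2) are definable choice and cell decomposition; see van den Dries and Miller (1996). Fact (F3) is Puiseux's theorem with parameters (Pawłucki, 1984). In this form it is the preparation theorem of Lion and Rolin (1997), applied to the open cells adjoining $\epsilon=0$. For (F4), see Grauert and Remmert (1984, Chapters 2 and 5).

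Let $\mathcal H$ be the separable real Hilbert space of square integrable holomorphic functions on $\Omega$ that are real at real points. Convergence in $\mathcal H$ implies locally uniform convergence of all derivatives. By the central limit theorem in Hilbert space,

$$G_n=n^{1/2}(M_n-M)\ \Rightarrow\ Z=\sum_jZ_jg_j .\tag{3}$$

The $g_j$ are the orthonormal eigenvectors of the covariance operator with positive eigenvalues, and the $Z_j$ are independent nondegenerate normal variables. Let $\mathcal H_0$ be the closed span of the $g_j$. Almost surely, $\ell(X_1,\cdot)-M$ is orthogonal to the kernel of the covariance operator, so $G_n\in\mathcal H_0$. If $\mathcal H_0=\{0\}$, then $M_n=M$ and there is nothing to prove, so we exclude this case.

For $f\in\mathcal H$, write

$$Lf(\beta,\beta')=\big(f(\beta)-f(\beta'),\ \nabla f(\beta),\ \nabla f(\beta'),\ \nabla^2f(\beta),\ \nabla^2f(\beta')\big).$$

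**Lemma 2.1** *There are $r\ge1$ and $K<\infty$ such that, with $g=(g_1,\dots,g_r)$, every $f\in\mathcal H_0$ satisfies the following.*

*(a) Near each point of $B\times B$, we have $Lf=\sum_{j\le r}A_j\,Lg_j$ for some real analytic scalar functions $A_j(\beta,\beta')$.*

*(b) $|f(\beta)-f(\beta')|\le K\|f\|\,|g(\beta)-g(\beta')|$ for all $\beta,\beta'\in B$.*

**Proof.** By the first part of (F4), there is an $r$ such that, at every point of $B\times B$, the germs of $Lg_1,\dots,Lg_r$ generate those of all the $Lg_j$. Since $f$ is a limit of linear combinations of the $g_j$, the second part of (F4) shows that they also generate the germ of $Lf$. Taking real parts gives (a).

The first component of (a), together with compactness, gives (b) with a constant depending on $f$. Now apply the uniform boundedness principle to the linear functionals $f\mapsto[f(\beta)-f(\beta')]/|g(\beta)-g(\beta')|$, indexed by the pairs with $g(\beta)\ne g(\beta')$. ■

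We next pass from $\beta$ to $u=g(\beta)$. For $u\in g(B)$, let

$$V(u)=\min\{M(\beta):\beta\in B,\ g(\beta)=u\}.$$

Among the points attaining this minimum, select definably a point $s(u)$ at which $\psi$ is largest. By Lemma 2.1(b), each $f\in\mathcal H_0$ equals $\bar f\circ g$ on $B$, where $\bar f=f\circ s$ is definable and $K\|f\|$-Lipschitz. Thus $\beta$ minimizes $M+\epsilon f$ if and only if $u=g(\beta)$ minimizes $V/\epsilon+\bar f$ and $M(\beta)=V(u)$.

Fix a partition of $g(B)$ into cells on which $V$ and $s$ are $C^2$. Every $\bar f$ is then $C^2$ on every cell. A point is *critical*, or *nondegenerate critical*, for a function if it is so for the restriction of the function to the cell containing the point. Cells of dimension zero count as nondegenerate critical points.

The next lemma is the central step. Its constant $\eta_0$ does not depend on $\epsilon$.

**Lemma 2.2** *Fix $h\in\mathcal H_0$ and let $F_{\xi,\epsilon}(u)=V(u)/\epsilon+\bar h(u)+\xi\cdot u$. For almost every $\xi_0$, there are a box $W\times(0,\epsilon_0)$ at $\xi_0$ and an $\eta_0>0$ with the following properties.*

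*(a) On the box, $F_{\xi,\epsilon}$ has a unique minimizer $u^*(\xi,\epsilon)$. It is a nondegenerate critical point, and $\nabla_\xi\min F_{\xi,\epsilon}=u^*(\xi,\epsilon)$.*

*(b) Let $\epsilon<\epsilon_0$, and let $w:g(B)\to\mathbb R$ be $\eta$-Lipschitz with $\eta\le\eta_0$. Then every minimizer of $F_{\xi_0,\epsilon}+w$ equals $u^*(\xi,\epsilon)$ for some $\xi\in W$ with $|\xi-\xi_0|\le\eta$.*

**Proof.** For each $\epsilon$ and each cell, Sard's theorem shows that the critical points of $F_{\xi,\epsilon}$ are nondegenerate for almost every $\xi$. So the pairs $(\xi,\epsilon)$ admitting a degenerate critical point form a definable null set. By (F3), applied to its indicator, almost every $\xi_0$ has a box that avoids this set.

Nondegenerate critical points are isolated in their cells, and hence are finite in number. By (F2), on a box at almost every $\xi_0$, the critical points form distinct $C^1$ branches $u_0,\dots,u_N$. Each branch stays in one cell, and is a global minimizer either throughout the box or nowhere in it. Put $v_j=F_{\xi,\epsilon}(u_j)$. Since $u_j$ is critical, the chain rule gives

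$$\nabla_\xi v_j=u_j .$$

Two minimizing branches would have equal values, hence equal gradients, and so would coincide. Thus exactly one branch, say $u_0$, is minimizing. This proves (a).

For $j\ne0$, the gap $v_j-v_0$ is positive and definable. By (F3), after discarding a further null set and shrinking the box, there is a $\kappa<\infty$ with

$$|u_j-u_0|=|\nabla_\xi(v_j-v_0)|\le\kappa\,(v_j-v_0),\qquad j\neq0.\tag{4}$$

Take $\eta_0$ smaller than both $1/(2\kappa)$ and the radius of $W$. If $u'$ minimizes $F_{\xi_0,\epsilon}+w$, then

$$F_{\xi_0,\epsilon}(u')-F_{\xi_0,\epsilon}(u)\le\eta\,|u'-u|\quad\text{for all }u\in g(B).\tag{5}$$

Hence the gradient $e$ of $F_{\xi_0,\epsilon}$ along the cell at $u'$ satisfies $|e|\le\eta$. For $\xi=\xi_0-e$, the point $u'$ is critical for $F_{\xi,\epsilon}$, so $u'=u_j(\xi,\epsilon)$ for some $j$. If $j\ne0$, take $u=u_0(\xi,\epsilon)$ in (5). Together with (4), this gives

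$$v_j-v_0\le2\eta\,|u_j-u_0|\le2\eta\kappa\,(v_j-v_0)<v_j-v_0,$$

a contradiction. ■

The last lemma will show that the possible exponents lie in a finite set that does not depend on $h$.

**Lemma 2.3** *Let $\Lambda$ be a definable set of points $(\epsilon,z,\zeta)\in(0,1)\times\mathbb R^l\times\mathbb R^r$, with finitely many $z$ for each $(\epsilon,\zeta)$. Let $\chi:\Lambda\to\mathbb R$ be definable. Then there is a finite set $\mathcal Q$ of rationals with the following property.*

*Suppose $z(\xi,\epsilon)$ is analytic in $(\xi,\epsilon^{1/m})$ near $(\xi_0,0)$, and $A$ is an $\mathbb R^r$-valued map analytic near $z(\xi_0,0)$. Suppose that, on a box at $\xi_0$, the point $(\epsilon,z,\xi+A(z))$ lies in $\Lambda$, and that $\epsilon^{-q}|\chi|$ at this point is bounded away from zero and infinity. Then $q\in\mathcal Q$.*

**Proof.** The dimension of $\Lambda$ is at most $r+1$. Let $\pi$ select any $r$ of the coordinates of $(z,\zeta)$. Apply (F2) to $\Lambda$ with base variables $(x,\epsilon)$, where $x=\pi(z,\zeta)$. Then apply (F3) to $\chi$ along each map in the resulting list. Let $\mathcal Q$ consist of the exponents so obtained, over the finitely many choices of $\pi$.

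Now put $y(\xi,\epsilon)=(z,\xi+A(z))$. The map $(z,\zeta)\mapsto\zeta-A(z)$ recovers $\xi$ from $y$, so $\partial_\xi y(\xi_0,0)$ has rank $r$. Choose $\pi$ so that $\partial_\xi\,\pi y(\xi_0,0)$ is invertible. By the implicit function theorem in the variables $(\xi,\epsilon^{1/m})$, the equation $\pi y(\xi,\epsilon)=x$ has a solution in the box for all $x$ in an open set and all small $\epsilon$.

Choose $x$ in that open set and outside the exceptional null sets. For every small $\epsilon$, one of the finitely many branches over $(x,\epsilon)$ has $|\chi|$ of exact order $\epsilon^q$. Some fixed branch does so along a sequence $\epsilon\to0$, and its exponent must be $q$. ■

**Proof of Theorem 2.1.** For $f\in\mathcal H_0$ and $\epsilon>0$, define

$$\Psi(f,\epsilon)=\max\{\psi(\beta)-\theta(P):\ \beta\text{ minimizes }M+\epsilon f\text{ over }B\}.$$

This function is upper semicontinuous in $f$, and $\hat\theta_n-\theta(P)=\Psi(G_n,n^{-1/2})$. Moreover,

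$$\Psi(\lambda f,\epsilon)=\Psi(f,\lambda\epsilon)\quad(\lambda>0),\qquad\qquad\lim_{\epsilon\to0}\Psi(f,\epsilon)=0,\tag{6}$$

where the limit follows from compactness and Assumption 2.2.

Call $f$ *stable*, with constant $c$ and rational exponent $q$, if

$$\Psi(f',\epsilon)=c\,\epsilon^q(1+o(1))\quad\text{as }\epsilon\to0\text{ and }f'\to f\text{ in }\mathcal H_0.$$

For $c=0$ this means that $\Psi(f',\epsilon)$ eventually vanishes, and we set $q=1$. By (6), $q>0$ in all cases. The stable points with $c=0$ form an open set. The other stable points, and their constants, are determined by the upper and lower limits of $\epsilon^{-q}\Psi(f',\epsilon)$, which are semicontinuous in $f$. So the stable set and the functions $c$ and $q$ are Borel.

Write $Z=\xi\cdot g+h$, where $\xi=(Z_1,\dots,Z_r)$ has a density and is independent of $h$. In the next three steps $h$ is fixed.

*Step 1: the point $f=\xi_0\cdot g+h$ is stable for almost every $\xi_0$.* The function $\phi(\xi,\epsilon)=\Psi(\xi\cdot g+h,\epsilon)$ is definable, and it equals $\psi(s(u^*))-\theta(P)$ on the box of Lemma 2.2. Apply part (b) of that lemma with $w=\overline{f'-f}$. For $f'$ near $f$ and $\epsilon<\epsilon_0$, we obtain

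$$\Psi(f',\epsilon)=\phi(\xi,\epsilon)\quad\text{for some }\xi\text{ with }|\xi-\xi_0|\le K\|f'-f\|.\tag{7}$$

By (F3), $\phi$ either vanishes or has the form (2) on a box. Hence $f$ is stable, with $c=0$ or $c=a(\xi_0,0)$.

*Step 2: the exponents lie in a finite set independent of $h$.* Let $\Lambda$ consist of the points $(\epsilon,s(u),\zeta)$ such that $u$ is a nondegenerate critical point of $V(u)/\epsilon+\zeta\cdot u$. Let $\chi(\epsilon,z,\zeta)=\psi(z)-\theta(P)$. Neither depends on $h$.

The map $z=s(u^*)$ is bounded and definable. By (F3), for almost every $\xi_0$ it is analytic in $(\xi,\epsilon^{1/m})$ near $(\xi_0,0)$, for some $m$. Apply Lemma 2.1(a) to $h$ near $(z(\xi_0,0),z(\xi_0,0))$, and write $A(z)=(A_j(z,z))_{j\le r}$.

With $A(z)$ held fixed, the functions $h$ and $A(z)\cdot g$ have the same gradient and Hessian at $z$. Since $g(s(u))=u$, the functions $\bar h(u)$ and $A(z)\cdot u$ have the same first and second derivatives along the cell at $u^*$. So Lemma 2.2(a) gives $(\epsilon,z,\xi+A(z))\in\Lambda$, and at this point $\chi=\phi(\xi,\epsilon)$. By Lemma 2.3, the exponent in (2) belongs to $\mathcal Q$.

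*Step 3: for each $c_0\ne0$, the set of $\xi$ for which $\xi\cdot g+h$ has constant $c_0$ is null.* Suppose not. Then this set has a density point $\xi_0$ at which Step 1 applies. Near $\xi_0$, the analytic function $a(\cdot,0)$ equals $c_0$ on a set of positive measure, and is therefore constant. Taking $f'=\lambda f$ in (7), with $\lambda$ close to one, gives $\epsilon^{-q}\Psi(\lambda f,\epsilon)\to c_0$. By (6), the same limit equals $\lambda^qc_0$. This is impossible for $\lambda\neq1$, since $q>0$.

By Fubini's theorem, $Z$ is almost surely stable, $q(Z)$ takes finitely many values, and $c(Z)$ has no nonzero atom. Skorokhod's theorem, applied to (3) in $\mathcal H_0$, gives versions with $G_n\to Z$ almost surely. Then (1) holds with $C=c(Z)$ and $\Gamma=q(Z)/2$. This proves (i).

For (ii), the first alternative holds if $C=0$ almost surely. Otherwise, let $\gamma$ be the least number with $Prob\{C\ne0,\Gamma=\gamma\}>0$. Then $n^\gamma\Delta_n'\to C\,1\{\Gamma=\gamma\}$ almost surely, and this limit has the stated properties. ■

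**Remark 2.1** Suppose $\psi(\beta)=\psi(\beta')$ whenever $\ell(X_1,\beta)=\ell(X_1,\beta')$ almost surely. Points with equal values of $g$ and $M$ have equal losses almost surely, so every minimizer satisfies $\psi(\beta)=\psi(s(g(\beta)))$. Then (7) holds for every minimizer, and any measurable rule for breaking ties may be used.

**Remark 2.2** A fixed continuous subanalytic penalty, such as a multiple of $\|\beta\|_1$, is covered. Replace $B$ by the graph of the penalty and add the new coordinate to the loss.

**Remark 2.3** Assumption 2.2 always holds for $\psi=M$, and for the distance to the set of minimizers of $M$. So the conclusions of the theorem apply to the excess risk and to the parameter error under Assumption 2.1 alone. No relation between the mean and variance of the excess loss is required.

## 3 Likelihood Ratio Statistics in the i.i.d. Case

Let $B_0$ and $B_1$ be nonempty compact subanalytic subsets of $B$. Define

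$$t_n=\min_{B_0}M_n-\min_{B_1}M_n,\qquad t(P)=\min_{B_0}M-\min_{B_1}M.$$

When $\ell$ is a negative log-likelihood, $2nt_n$ is the likelihood ratio statistic. The two sets need not be nested, so model comparisons of the kind studied by Vuong (1989) are included. The subsampling test in Theorem 3.1 of Politis, Romano and Wolf (1999) assumes a limit law for such a statistic. Here its existence requires no identification condition at all.

**Theorem 3.1** *Suppose Assumption 2.1 holds. Then $t_n-t(P)$ has a power limit. Hence either $Prob_P\{t_n=t(P)\}\to1$, or $n^\gamma(t_n-t(P))$ has a nondegenerate limit law, with no nonzero atom, for some rational $\gamma>0$.*

**Proof.** We follow the proof of Theorem 2.1 with

$$\Psi(f,\epsilon)=\min_{B_0}(M+\epsilon f)-\min_{B_1}(M+\epsilon f)-t(P),$$

which again satisfies (6). Keep $r$, $g$ and $K$. Define $V_i$, $s_i$ and the cells for each $B_i$ as before, taking $\psi=0$. Lemma 2.2 applies to both problems and gives minimizers $u^*_0$ and $u^*_1$. For $\phi(\xi,\epsilon)=\Psi(\xi\cdot g+h,\epsilon)$, part (a) of that lemma gives

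$$\nabla_\xi\phi=\epsilon\,(u^*_0-u^*_1).$$

Let $f=\xi_0\cdot g+h$, and suppose $\eta=K\|f'-f\|$ is small. By part (b), the minimum over $B_0$ for $f'$ is attained at $u_0^*(\xi',\epsilon)$, for some $\xi'$ with $|\xi'-\xi_0|\le\eta$. Bound the minimum over $B_1$ from above by the value at $u_1^*(\xi',\epsilon)$, with the same $\xi'$. Since $\overline{f'}(u)-\bar h(u)-\xi'\cdot u$ is $2\eta$-Lipschitz on $g(B)$, this yields the first inequality in

$$\phi(\xi',\epsilon)-2\eta|\nabla_\xi\phi(\xi',\epsilon)|\ \le\ \Psi(f',\epsilon)\ \le\ \phi(\xi'',\epsilon)+2\eta|\nabla_\xi\phi(\xi'',\epsilon)|.\tag{8}$$

Exchanging the two sets yields the second, for some $\xi''$ with $|\xi''-\xi_0|\le\eta$. By (F3) and (8), $f$ is stable for almost every $\xi_0$. This is Step 1.

For Step 2, let $\Lambda$ consist of the points $(\epsilon,z_0,z_1,\zeta)$ such that, for $i=0,1$, we have $z_i=s_i(u_i)$ with $u_i$ a nondegenerate critical point of $V_i(u)/\epsilon+\zeta\cdot u$. Put

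$$\chi=M(z_0)-M(z_1)+\epsilon\,\zeta\cdot(g(z_0)-g(z_1))-t(P).$$

Take $z=(s_0(u_0^*),s_1(u_1^*))$. As before, it is analytic in $(\xi,\epsilon^{1/m})$ near $(\xi_0,0)$ for almost every $\xi_0$. Let $A$ be given by Lemma 2.1(a) for $h$ near $z(\xi_0,0)$. With $A(z)$ held fixed, $h$ and $A(z)\cdot g$ have the same gradients and Hessians at $z_0$ and $z_1$, and the same increment between these points. Hence $(\epsilon,z,\xi+A(z))\in\Lambda$, and $\chi=\phi$ there. Lemma 2.3 applies.

For Step 3, suppose $a(\cdot,0)$ equals $c_0\neq0$ near $\xi_0$. Then $\nabla_\xi\phi=o(\epsilon^q)$ uniformly near $\xi_0$, so (8) gives $\epsilon^{-q}\Psi(\lambda f,\epsilon)\to c_0$ for $\lambda$ near one. This contradicts (6). The rest of the proof is unchanged. ■

## 4 Intervals and Tests with Unknown Rates in the i.i.d. Case

The exponent $\gamma$ depends on $P$, and different quantiles of the error may have different rates. We therefore construct an interval that uses no rate. In this section, $\hat\theta_n$ and $\theta(P)$ may also stand for $t_n$ and $t(P)$.

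Let $Q_{n,b}(p)$ be the $p$ quantile of the values of the estimator over all subsets of size $b$. The confidence limit in Corollary 2.1 of Politis, Romano and Wolf (1999) is the solution $x$ of

$$\tau_n(\hat\theta_n-x)=\tau_b(Q_{n,b}(p)-x).$$

A second block size eliminates the rate. Choose integers with

$$b_1\to\infty,\qquad\frac{\log b_1}{\log n}\to0,\qquad b_2=\lfloor(nb_1)^{1/2}\rfloor.\tag{9}$$

The sizes $b_1,b_2,n$ are nearly in geometric progression, and so are their powers. We therefore solve $(Q_{n,b_1}(p)-x)(\hat\theta_n-x)=(Q_{n,b_2}(p)-x)^2$, which gives

$$R_n(p)=\hat\theta_n-\frac{(Q_{n,b_2}(p)-\hat\theta_n)^2}{Q_{n,b_1}(p)-2Q_{n,b_2}(p)+\hat\theta_n}.$$

Set $R_n(p)=\hat\theta_n$ if the denominator vanishes. Writing Leb for Lebesgue measure on $(0,1)$, define

$$\theta_n^*(\alpha)=\inf\{x:\ \mathrm{Leb}\{p:R_n(p)\le x\}\ge\alpha\}.$$

The formula for $R_n$ is the extrapolation of Aitken (1926). Learning a rate from several block sizes is due to Bertail, Politis and Romano (1999). The last step is a monotone rearrangement, as in Chernozhukov, Fernández-Val and Galichon (2010).

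**Theorem 4.1** *Suppose $\hat\theta_n-\theta(P)$ has a power limit, as it does under the conditions of Theorem 2.1 or Theorem 3.1. Assume (9), and let $\alpha\in(0,1)$.*

*(i) We have*

$$\limsup_nProb_P\{\theta_n^*(\alpha)>\theta(P)\}\le\alpha,\qquad\limsup_nProb_P\{\theta_n^*(1-\alpha)<\theta(P)\}\le\alpha.$$

*So $[\theta_n^*(\alpha/2),\theta_n^*(1-\alpha/2)]$ has asymptotic coverage at least $1-\alpha$ under $P$.*

*(ii) If $Prob_P\{\hat\theta_n=\theta(P)\}\to1$, then $\theta_n^*(\alpha)=\theta(P)$ with probability tending to one. Otherwise $\theta_n^*(\alpha)-\theta(P)=O_P(n^{-\gamma})$, with $\gamma$ as in Theorem 2.1(ii).*

*(iii) If $Prob_P\{\hat\theta_n=\theta(P)\}\to0$, both probabilities in (i) tend to $\alpha$. If, in addition, $J(P)$ has a unique $1-\alpha$ quantile $c(1-\alpha,P)$, then $n^\gamma(\hat\theta_n-\theta_n^*(\alpha))\to c(1-\alpha,P)$ in probability.*

**Proof.** Write $\theta=\theta(P)$ and $\Delta_n=\hat\theta_n-\theta$. Let $I_0$ be the open interval from $Prob\{C<0\}$ to $Prob\{C\le0\}$. Let $\nu$ range over the values with $Prob\{C\ne0,\Gamma=\nu\}>0$. For $c\ne0$, (1) shows that $Prob_P\{\Delta_n\le cn^{-\nu}\}$ tends to

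$$H(c,\nu)=\begin{cases}Prob\{C<0,\Gamma<\nu\}+Prob\{C\le c,\Gamma=\nu\},&c<0,\\ 1-Prob\{C>0,\Gamma<\nu\}-Prob\{C>c,\Gamma=\nu\},&c>0.\end{cases}$$

These functions are continuous and nondecreasing in $c$ on each half-line. Their ranges cover $(0,1)\setminus I_0$, apart from finitely many points. So for all but countably many $p\notin I_0$, there are $c_p\ne0$ and $\nu_p$ such that $H(\cdot,\nu_p)$ crosses the level $p$ strictly at $c_p$. Call such a $p$ ordinary.

The fraction of subsample estimates in any fixed set is a U-statistic with variance at most $1/(4\lfloor n/b\rfloor)$; see Remark 2.3 of Politis, Romano and Wolf (1999). Put $e_j=Q_{n,b_j}(p)-\theta$. It follows that

$$e_j=c_pb_j^{-\nu_p}(1+o_P(1))$$

for ordinary $p$. For $p\in I_0$, it follows that $e_1=e_2=0$, and hence $R_n(p)=\theta$, with probability tending to one.

For ordinary $p$, (9) gives $e_2/e_1\to0$ and $\Delta_n/e_1\to0$ in probability. Therefore

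$$R_n(p)-\theta=\frac{e_1\Delta_n-e_2^2}{e_1-2e_2+\Delta_n}=\big[\Delta_n-c_pn^{-\nu_p}(1+o_P(1))\big](1+o_P(1)).\tag{10}$$

Enlarging the probability space if necessary, write $\Delta_n$ as its quantile function evaluated at a uniform variable $U_n$. By (10) and the continuity of $H$, each of the events $\{R_n(p)\le\theta\}$ and $\{R_n(p)<\theta\}$ differs from $\{U_n\le p\}$ by an event whose probability tends to zero. Integrating over $p$ and using dominated convergence, we get

$$\mathrm{Leb}\{R_n\le\theta\}=\mathrm{Leb}\big([U_n,1)\cup I_0\big)+o_P(1),$$

$$\mathrm{Leb}\{R_n<\theta\}=\mathrm{Leb}\big([U_n,1)\setminus I_0\big)+o_P(1).$$

Now $\theta_n^*(\alpha)>\theta$ exactly when the first measure is less than $\alpha$. Since $R_n$ is a step function, $\theta_n^*(1-\alpha)<\theta$ exactly when the second is at least $1-\alpha$. This proves (i). It also proves the first claim of (iii), where $I_0$ is empty, and the first claim of (ii), where $I_0=(0,1)$.

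In the remaining claims, $c_pn^{\gamma-\nu_p}$ tends to the $p$ quantile $c(p,P)$ of $J(P)$ for almost every $p\notin I_0$. For these $p$, (10) gives

$$n^\gamma(\hat\theta_n-R_n(p))\to c(p,P)\quad\text{in probability}.$$

Thus the measure of the set of $p\in(0,1)$ with $n^\gamma|R_n(p)-\theta|>n^\gamma|\Delta_n|+|c(p,P)|+1$ tends to zero in probability. This proves (ii). If $I_0$ is empty, the law of $n^\gamma(\hat\theta_n-R_n(\cdot))$ under Leb tends weakly to $J(P)$ in probability. This completes (iii). ■

The following is immediate from parts (i) and (ii).

**Corollary 4.1** *Suppose Assumption 2.1 and (9) hold. Compute $\theta_n^*(\alpha)$ from $t_n$, and reject the hypothesis $t(P)\le0$ when $\theta_n^*(\alpha)>0$. The rejection probability has upper limit at most $\alpha$ if $t(P)\le0$, and tends to one if $t(P)>0$.*

**Remark 4.1** Under the conditions of (iii), the confidence limit agrees to first order with the one that uses the true $\gamma$ and $J(P)$. All these statements concern a fixed $P$. Uniformity in $P$ is not claimed, and it is known to fail for ordinary subsampling in boundary problems; see Andrews and Guggenberger (2010).

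## 5 The Stationary Case

Now let $\{X_t\}$ be strictly stationary, with strong mixing coefficients $\alpha_X(\cdot)$. Compute $Q_{n,b}$ from the $n-b+1$ blocks of $b$ consecutive observations.

**Assumption 5.1** *For some $\delta>0$,*

$$E_P\sup_{\beta\in\Omega}|\ell(X_1,\beta)|^{2+\delta}<\infty\qquad\text{and}\qquad\sum_j\alpha_X(j)^{\delta/(2+\delta)}<\infty.$$

*For each $f\in\mathcal H$, the series $\langle f,\ell(X_t,\cdot)\rangle$ either is almost surely constant or has positive long-run variance.*

**Theorem 5.1** *If independence is replaced by Assumption 5.1, then Theorems 2.1, 3.1 and 4.1 and Corollary 4.1 remain true.*

**Proof.** Independence was used in three places. The first was the convergence (3). Under the stated moment and mixing conditions, it holds with the long-run covariance operator; see Merlevède, Peligrad and Utev (1997).

The second was the fact that $G_n\in\mathcal H_0$. By the last condition of Assumption 5.1, $\ell(X_t,\cdot)-M$ is almost surely orthogonal to each vector in a countable basis of the kernel of that operator. So the fact remains true.

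The third was the variance bound for the fraction of subsample estimates in a set. The indicators for two blocks whose starting points are $j\ge b$ apart have covariance at most $\alpha_X(j-b+1)$ in absolute value. Hence the variance is $O(b/n)+O(n^{-1}\sum_{j\le n}\alpha_X(j))$, uniformly over sets, and this tends to zero. ■

## 6 Some Examples

**Example 6.1 (Networks and mixtures)** Let $X=(Y,W)$, with $W$ bounded and $EY^2<\infty$. Let $\mu(w,\beta)$ be a feed-forward network of any fixed architecture, with tanh or logistic units and weights in a cube. Least squares corresponds to $\ell=\mu^2-2y\mu$. Since $\mu$ is jointly real analytic, it is bounded and holomorphic on a complex neighborhood of any compact real set. So Assumption 2.1 holds.

The results therefore apply to the difference in fit between two such architectures, whether or not either is correct or overparametrized. They apply to the fitted value at a point whenever the population minimizers agree there. The same argument covers any loss that is jointly analytic near $S\times B$, where $S$ is a compact Euclidean sample space. This includes mixtures of positive analytic densities on $S$ with too many components.

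**Example 6.2 (The possible rates)** Let $EX_1=0$ and $EX_1^2=1$, and let $j,m$ be positive integers. Take $B=[0,1]$, $\ell=\beta^{m+1}/(m+1)-x\beta$ and $\psi=\beta^j$. With probability tending to one, $\hat\theta_n=\max(\bar X_n,0)^{j/m}$. So $\gamma=j/(2m)$, and every positive rational occurs.

Several rates can also coexist. Take

$$B=\{\beta\in[0,1]^2:\beta_1\beta_2=0\},\qquad\ell=\beta_1^2/2+\beta_2^4/4-x(\beta_1-\beta_2),\qquad\psi=\beta_1-\beta_2.$$

For $|\bar X_n|\le1$, the estimator is $\bar X_n$ if $\bar X_n>0$ and $-|\bar X_n|^{1/3}$ otherwise. Thus $\Gamma$ equals $1/2$ or $1/6$, each with probability one half. The law $J(P)$ has an atom of mass one half at zero, so the usual continuity condition fails at every quantile above the median. Theorem 4.1(iii) still gives asymptotically exact coverage at every level.

**Example 6.3 (Infinite differentiability is not enough)** Let the $X_i$ be standard normal, and take $B=[-1,1]$, $\psi=\beta$ and $\ell=M(\beta)-x\beta$. Define $M$ by $M'(0)=0$ and, for $y>0$,

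$$M'(y)=e^{-1/y},\qquad M'(-y)=-e^{-\omega(y)},\qquad\omega(y)=(3+\sin\log y)/y.$$

Since $d\log\omega/d\log y\le-1/2$, the function $M$ is strictly convex. It is infinitely differentiable, and $\theta(P)=0$.

Put $d_n=\frac12\log n$, so that $\log(1/|\bar X_n|)=d_n+O_P(1)$, and let $y_n$ solve $\omega(y_n)=d_n$. Then $d_n\hat\theta_n$ equals $1+o_P(1)$ when $\bar X_n>0$, and $-(3+\sin\log y_n)+o_P(1)$ when $\bar X_n<0$. The sequence $\log y_n$ tends to $-\infty$ with increments tending to zero, so the ratio of these two values does not converge. Hence no normalization $\tau_n\hat\theta_n$ has a nondegenerate limit.

## 7 Conclusions

For losses that are holomorphic, with a square integrable envelope, near a compact subanalytic set, the limit law required by subsampling need not be assumed. Estimates of identified, continuous subanalytic functionals always have one at a rational rate, unless they are exactly right with probability tending to one. The same is true of likelihood ratio statistics. One interval, which uses neither the rate nor the limit, is asymptotically valid in all these problems.

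The results concern global minimizers and a fixed distribution, and they give no finite-sample error bounds. They do not cover nonsmooth losses, noncompact parameter sets, or losses whose domain of holomorphy shrinks with $x$, as happens for normal mixtures on the whole line. Example 6.3 shows that analyticity cannot be weakened to infinite differentiability.
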